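# Sharp rates for the neural network approximation of extreme Expected Shortfall and Conditional Tail Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the approximation error of the neural network proposed by Allouche, Girard and Gobet for extrapolating the Expected Shortfall and other conditional tail moments of a heavy-tailed distribution. We assume that the moment order is below the reciprocal of the tail-index, that a $J$-th order condition holds with auxiliary functions equivalent to negative powers, and that the slowly-varying part has a regularly-varying logarithmic derivative. Consider $K_1\ge2$ ReLU units and $K_2\ge0$ eLU units, with $K=K_1+K_2$. The error on the log-moment, uniform over all tail probabilities below $\alpha$, is the sum of two terms as $\alpha\to0$. The first has exact order $\alpha^{\lambda_{K_2+1}}/K_1^2$ and is present only if $K_2<N$. The second is $o(\min\{\alpha^\tau/K,\alpha^\beta/K^2\})$, and cannot be improved over the class. The integer $N$ and the exponents are explicit. Both terms are of smaller order than in the earlier bound. With enough eLU units, the power assumption can be removed. For the usual parametric families, the error far enough in the tail decays geometrically in $K_2$.

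**Keywords:** Extreme-value theory, Expected Shortfall, neural networks, approximation rates, lower bounds.

60G70, 62G32, 68T07, 41A25.

## 1. Introduction

The Expected Shortfall (ES) is a standard alternative to the Value at Risk, because it is coherent in the sense of [5] and reflects the size of the losses in the tail. Let $X$ be a non-negative random variable with a continuous distribution and quantile function $q$. The ES is the case $p=1$ of the Conditional Tail Moment (CTM) of order $p>0$ introduced in [8]:

$$
\mathtt{CTM}_p(1-\alpha)=\frac1\alpha\int_0^\alpha q^p(1-u)\,du. \tag{1}
$$

When $\alpha$ is below the reciprocal of the sample size, the data do not reach the level of interest. One then extrapolates from an anchor level $\delta>\alpha$, as Weissman [15] did for quantiles. This requires a model for the difference between the log-moments at the two levels.

Allouche, Girard and Gobet [3] model this difference by a network with one hidden layer, made of $K_1$ ReLU units and $K_2$ eLU units. They work under a $J$-th order condition with parameters $\rho_2,\dots,\rho_J<0$. Put $\beta=|\rho_2|$ and $\tau=|\rho_2+\dots+\rho_J|$. For $K_1\ge6$, $K_2=J(J-1)/2$, $\varepsilon\in(0,\beta)$, $\delta\to0$ and $\alpha/\delta\to0$, their main result [3, Theorem 5] bounds the approximation error by a multiple of

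$$
K_1^{-\min(\beta-\varepsilon,\,1)}+\varepsilon(\delta/\alpha)^\varepsilon\alpha^\tau. \tag{2}
$$

The first term does not decrease with $\alpha$, so the bound does not tend to zero for a network of fixed size. It also deteriorates when $\beta$ is small. No lower bound is given.

In this work we find the order of the error for the same architecture, under assumptions that include those of [3]. Let $K=K_1+K_2$. For all $K_1\ge2$ and $K_2\ge0$, the error, taken uniformly over all tail probabilities below $\alpha$, is at most

$$
C\,\frac{\alpha^{\lambda_{K_2+1}}}{K_1^2}\,\mathbb 1_{\{K_2<N\}}+o\left(\min\left\{\frac{\alpha^\tau}{K},\frac{\alpha^\beta}{K^2}\right\}\right)\qquad(\alpha\to0). \tag{3}
$$

Here $\lambda_1<\dots<\lambda_N$ are explicit exponents in $[\beta,\tau]$. For each distribution, the first term is also a lower bound, up to its constant and a term like the second (Theorem 2). The second term cannot be improved over the class (Theorem 3). It follows that a network of fixed size with $K_1\ge2$ reaches the accuracy $o(\alpha^\tau)$ if and only if $K_2\ge N$. Depending on the distribution, $N$ can be much smaller or arbitrarily larger than $J(J-1)/2$.

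The closest earlier works, besides [3], concern quantiles: ReLU networks are studied in [1], and eLU networks under a $J$-th order condition in [2, 4]. Second-order expansions of the ES can be found in [11]. Regular variation of arbitrary order is developed in [12, 14], and our Lemma 9 is a version of the uniformity and representation results of Omey and Segers [12]. We also use classical tools of approximation theory: graded meshes and Jackson's theorem [7], the low rank of the Hankel matrix of an exponential sum [10, 13], and lower bounds obtained by counting oscillations, as in [9]. To our knowledge, the rate (3), its optimality and the exact count of eLU units are new.

Section 2 presents the framework and the main results. Section 3 treats the classical parametric families, and Section 4 concludes. Technical lemmas are collected in Appendix A, and the main results are proved in Appendix B.

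## 2. Neural extrapolation of conditional tail moments

### 2.1. Framework

Let $U(t)=q(1-1/t)$, and let $\mathcal{RV}_\rho$ denote the class of regularly-varying functions with index $\rho$; see [6]. We use the following assumptions, where $J\ge2$.

**(A)** $U(t)=t^\gamma L(t)$ with $L\in\mathcal{RV}_0$ and $0<p\gamma<1$.

**($\mathbf{B_J}$)** There are functions $A_2,\dots,A_J$ tending to zero, of eventually constant sign, with $|A_j|\in\mathcal{RV}_{\rho_j}$, $\rho_2<0$ and $\rho_j\le0$, such that for all $z>0$, as $t\to\infty$,

$$
\log L(tz)-\log L(t)=\sum_{j=2}^J\bar A_j(t)R_j(z)+o(\bar A_J(t)).
$$

Here $\bar A_j=A_2\cdots A_j$ and

$$
R_j(z)=\int_1^z z_2^{\rho_2-1}\int_1^{z_2}z_3^{\rho_3-1}\cdots\int_1^{z_{j-1}}z_j^{\rho_j-1}\,dz_j\cdots dz_2 .
$$

**($\mathbf{C^*_J}$)** $A_j(t)\sim c_jt^{\rho_j}$ with $c_j\ne0$ and $\rho_j<0$, for $j=2,\dots,J$.

**(D)** $L$ is eventually differentiable and $|(\log L)'|\in\mathcal{RV}_{\rho_2-1}$.

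In [3], ($\mathbf{C^*_J}$) is assumed with equality instead of equivalence. The relaxation matters: by Proposition 1(iii) below, the equality is incompatible with ($\mathbf{B_J}$) when $J\ge3$.

Let $\sigma^{\mathtt R}(x)=\max(x,0)$. Let $\sigma^{\mathtt e}(x)=e^x-1$ for $x\le0$ and $\sigma^{\mathtt e}(x)=x$ otherwise. For $0<u\le\delta<1$, the approximation of [3] is $\widetilde{\mathtt{CTM}}_\theta(1-u;1-\delta)=\mathtt{CTM}_p(1-\delta)\exp(\tilde g_\theta(u,\delta))$, where

$$
\begin{aligned}
\tilde g_\theta(u,\delta)={}&p\theta_0\log\frac\delta u+\sum_{k=1}^{K_1}a_k^{(1)}\left[\sigma^{\mathtt R}\big(a_k^{(2)}u+a_k^{(3)}\big)-\sigma^{\mathtt R}\big(a_k^{(2)}\delta+a_k^{(3)}\big)\right]\\
&+p\sum_{k=1}^{K_2}b_k^{(1)}\left[\sigma^{\mathtt e}\Big(b_k^{(2)}\log\frac\delta u+b_k^{(3)}\log\frac1\delta\Big)-\sigma^{\mathtt e}\Big(b_k^{(4)}\log\frac1\delta\Big)\right].
\end{aligned}\tag{4}
$$

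The parameter $\theta$ collects all the weights, subject to $\theta_0\ge0$ and $b_k^{(2)},b_k^{(3)},b_k^{(4)}\le0$. Put

$$
\mathrm{err}_\theta(u,\delta)=\left|\log\mathtt{CTM}_p(1-u)-\log\widetilde{\mathtt{CTM}}_\theta(1-u;1-\delta)\right|.
$$

The quantity bounded by (2) is $\inf_\theta\mathrm{err}_\theta(\alpha,\delta)$. At a single pair of levels, one output weight suffices to cancel the error. We therefore study two uniform errors:

$$
\mathcal E^\delta(\alpha)=\inf_\theta\sup_{0<u\le\alpha}\mathrm{err}_\theta(u,\delta)\quad(\alpha<\delta<1),\qquad
\mathcal E^*(\alpha)=\inf_\theta\sup_{0<u\le\delta\le\alpha}\mathrm{err}_\theta(u,\delta).
$$

The first dominates the quantity considered in [3]. The second requires one network to serve all anchors below $\alpha$. **Throughout, $\mathcal E(\alpha)$ stands for either of them, and no bound depends on $\delta$.**

### 2.2. Basic expansions

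Let $\tau_j=|\rho_2+\dots+\rho_j|$, so that $\beta=\tau_2$ and $\tau=\tau_J$. For $m=(m_2,\dots,m_J)\in\mathbb N^{J-1}$, write $\langle m\rangle=\sum_jm_j\tau_j$. Define the finite set

$$
S=\{\langle m\rangle:m\in\mathbb N^{J-1}\}\cap(0,\tau].
$$

Let $\kappa=1-p\gamma$, and let $\xi$ be exponentially distributed with rate $\kappa$. Define coefficients $\Lambda_m$ by the following expansion near the origin:

$$
\log\mathbb E\exp\Big(\sum_{j=2}^Jx_je^{-\tau_j\xi}\Big)=\sum_{m\ne0}\Lambda_m\prod_{j=2}^Jx_j^{m_j}. \tag{5}
$$

**Proposition 1.** *Assume* **(A)**.

*(i) Conditions* ($\mathbf{B_J}$) *and* ($\mathbf{C^*_J}$) *hold for some $A_2,\dots,A_J$ if and only if $0<\tau_2<\dots<\tau_J$ and, for some $d_0\in\mathbb R$ and non-zero $d_2,\dots,d_J$,*

$$
\log L(1/u)=d_0+\sum_{j=2}^Jd_ju^{\tau_j}+o(u^\tau)\qquad(u\to0).
$$

*(ii) In that case, with $h_\lambda=\sum_{\langle m\rangle=\lambda}\Lambda_m\prod_j(pd_j)^{m_j}$,*

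$$
\log\mathtt{CTM}_p(1-u)=p\gamma\log(1/u)+pd_0-\log\kappa+\sum_{\lambda\in S}h_\lambda u^\lambda+o(u^\tau).
$$

*(iii) If $J\ge3$ and* ($\mathbf{B_J}$), ($\mathbf{C^*_J}$) *hold, then $A_2$ and $A_3$ cannot both be exact power functions.*

The log-quantile involves only $J-1$ powers. The logarithm of the integral (1) also creates their products, which explains the set $S$.

Part (ii) already shows that ReLU units are not needed for convergence. In (4), take $K_1=0$, $\theta_0=\gamma$, and one eLU unit for each non-zero $h_\lambda$, with $pb^{(1)}=h_\lambda$ and $b^{(2)}=b^{(3)}=b^{(4)}=-\lambda$. These weights do not depend on the levels, and $\sup_{u\le\delta\le\alpha}\mathrm{err}_\theta(u,\delta)=o(\alpha^\tau)$.

One ReLU unit represents the power $u^1$ exactly. Accordingly, we denote by

$$
\lambda_1<\dots<\lambda_N
$$

the elements $\lambda$ of $S\setminus\{1\}$ such that $h_\lambda\ne0$.

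### 2.3. Sharp approximation rates

With $K=K_1+K_2$, introduce

$$
\mathcal R_1=\begin{cases}\alpha^{\lambda_{K_2+1}}/K_1^2&\text{if }K_2<N,\\ 0&\text{if }K_2\ge N,\end{cases}
\qquad
\mathcal R_2=\min\left\{\frac{|\bar A_J(1/\alpha)|}{K},\frac{|A_2(1/\alpha)|}{K^2}\right\}.
$$

Under ($\mathbf{C^*_J}$), $\mathcal R_2$ has order $\min\{\alpha^\tau/K,\alpha^\beta/K^2\}$. Our main result is the following.

**Theorem 2.** *Assume* **(A)**, ($\mathbf{B_J}$), ($\mathbf{C^*_J}$) *and* **(D)**. *There are constants $c,C,\alpha_0>0$ and a function $\epsilon(\alpha)\to0$ as $\alpha\to0$, depending only on the distribution, $p$ and $J$, such that*

$$
c\,\mathcal R_1-\epsilon(\alpha)\,\mathcal R_2\ \le\ \mathcal E(\alpha)\ \le\ C\,\mathcal R_1+\epsilon(\alpha)\,\mathcal R_2
$$

*for all $\alpha\le\alpha_0$, $K_1\ge2$ and $K_2\ge0$. Without* **(D)**, *the same inequalities hold with $\mathcal R_2$ replaced by $\alpha^\tau/K$.*

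Let us compare with (2), taking $K_2=J(J-1)/2$. The term $K_1^{-\min(\beta-\varepsilon,1)}$ either disappears or becomes $\alpha^\lambda K_1^{-2}$ with $\lambda>\beta$. The term $\varepsilon(\delta/\alpha)^\varepsilon\alpha^\tau$ becomes $o(\alpha^\tau/K)$ or better, and no longer grows with the extrapolation ratio $\delta/\alpha$.

The next result shows that no rate of decay can be prescribed for $\epsilon(\alpha)$, whatever the sizes of the two blocks of units.

**Theorem 3.** *Consider a distribution satisfying* **(A)**, ($\mathbf{B_J}$) *and* **(D)**. *Let $\alpha_n\to0$ and $\epsilon_n\to0$ be positive sequences, and let $K_{1,n}\ge2$ and $K_{2,n}\ge0$ be arbitrary. There is a continuous distribution satisfying the same assumptions, with the same $\gamma$ and the same $A_2,\dots,A_J$, such that*

$$
\mathcal E(\alpha_n)\ge\epsilon_n\,\mathcal R_2\quad\text{for infinitely many }n,
$$

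*where both sides are evaluated at $(\alpha_n,K_{1,n},K_{2,n})$.*

Both lower bounds allow arbitrarily large weights. Their proofs only use levels $u$ within a constant factor of $\alpha$, so they do not come from the unbounded range of extrapolation.

Theorem 2 also gives the exact cost of the accuracy $o(\alpha^\tau)$, which is that of the $J$-th order condition.

**Corollary 4.** *Assume* **(A)**, ($\mathbf{B_J}$) *and* ($\mathbf{C^*_J}$). *Fix $K_2$, and let $K_1=K_1(\alpha)\ge2$. Then $\mathcal E(\alpha)=o(\alpha^\tau)$ if and only if either $K_2\ge N$, or $K_2<N$ and*

$$
K_1\,\alpha^{(\tau-\lambda_{K_2+1})/2}\to\infty .
$$

*In particular, for bounded $K_1$, the condition $K_2\ge N$ is necessary and sufficient.*

The threshold $N$ is not a function of $J$.

**Proposition 5.** *(i) Under* **(A)**, ($\mathbf{B_J}$) *and* ($\mathbf{C^*_J}$), *if $\rho_2=\dots=\rho_J$, then $N\le J-1$.*

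*(ii) Fix $p>0$, $0<\tau_2<\dots<\tau_J$ and $d_2,\dots,d_J>0$. Let $U(t)=t^\gamma\exp(\sum_jd_jt^{-\tau_j})$ for large $t$. For all but finitely many $\gamma\in(0,1/p)$,*

$$
N=\#(S\setminus\{1\})\ge\lfloor\tau/\beta\rfloor-1 .
$$

*Thus $N$ is unbounded already for $J=3$.*

### 2.4. General auxiliary functions

We now drop ($\mathbf{C^*_J}$). The $A_j$ may then contain slowly-varying factors, and $\rho_3,\dots,\rho_J$ may vanish. Let

$$
\nu_j=\#\{2\le\ell<j:\tau_\ell=\tau_j\},\qquad
\nu(\lambda)=\max_{\langle m\rangle=\lambda}\sum_jm_j\nu_j,\qquad
N^*=\sum_{\lambda\in S}(1+\nu(\lambda)).
$$

The integer $N^*$ depends only on $\rho_2,\dots,\rho_J$. It equals $J-1$ if all the $\rho_j$ are equal, and also if $\rho_3=\dots=\rho_J=0$.

**Theorem 6.** *Assume* **(A)** *and* ($\mathbf{B_J}$). *There is a function $\epsilon(\alpha)\to0$ such that, for all small enough $\alpha$, uniformly in $K_1\ge2$ and $K_2\ge N^*$,*

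$$
\mathcal E(\alpha)\le\epsilon(\alpha)\,|\bar A_J(1/\alpha)|/K .
$$

*If* **(D)** *also holds, then $\mathcal E(\alpha)\le\epsilon(\alpha)\,\mathcal R_2$.*

The last bound is optimal in the sense of Theorem 3.

## 3. Illustration on classical distributions

The usual parametric models satisfy a stronger condition, for some $\beta>0$:

**(E)** $L(t)=\ell(t^{-\beta})$ for large $t$, where $\ell$ is analytic near $0$ and $\ell(0)>0$.

Indeed, suppose that $\mathbb P(X>x)=x^{-1/\gamma}v(x^{-\beta/\gamma})$ for large $x$, with $v$ analytic near $0$ and $v(0)>0$. At $x=q(1-u)$, the variable $z=x^{-\beta/\gamma}$ solves $u^\beta=zv(z)^\beta$. The analytic inverse function theorem then gives **(E)**. This covers the Pareto, Fréchet, inverse gamma, Burr, generalized Pareto, Fisher–Snedecor and absolute Student distributions; see [3, Table 1] for their densities.

Under **(E)**, write $\log\mathbb E\,\ell^p(xe^{-\beta\xi})=\sum_{k\ge0}\Gamma_kx^k$ near $x=0$.

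**Proposition 7.** *Assume* **(A)** *and* **(E)**. *There are $C,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, $K_1\ge2$ and $K_2\ge0$,*

$$
\mathcal E(\alpha)\le(C\alpha^\beta)^{K_2+1}/K_1^2 .
$$

*Fix $K_2$, and suppose that $\Gamma_k\ne0$ and $k\beta\ne1$ for $1\le k\le K_2+1$. Then $\mathcal E(\alpha)$ has exact order $\alpha^{\beta(K_2+1)}/K_1^2$ as $\alpha\to0$, uniformly in $K_1\ge2$.*

For example, the generalized Pareto distribution with $0<\gamma<1$ has

$$
\mathtt{ES}(1-u)=\frac{u^{-\gamma}\,(1-(1-\gamma)u^\gamma)}{\gamma(1-\gamma)} .
$$

Here $\beta=\gamma$ and $\Gamma_k=-(1-\gamma)^k/k$ for $k\ge1$. If $1/\gamma$ is not an integer, the error has exact order $\alpha^{\gamma(K_2+1)}/K_1^2$ for every fixed $K_2$.

## 4. Conclusion

Under the assumptions of Theorem 2, the two activation functions play different roles. Each of the first $N$ eLU units removes one power of the tail probability from the error. The ReLU units reduce the remaining powers by a factor $K_1^{-2}$. Once all $N$ powers are removed, units of either type give the same rate, and that rate is optimal over the class.

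Like [3, Theorem 5], these results concern approximation only, and the optimal weights may depend on the levels and on the distribution. The statistical and optimization errors of the trained network are not addressed. The case $\rho_2=0$ is also left open.

## Appendix A. Preliminary results

We use the uniform convergence theorem and Potter's bounds [6, Theorems 1.5.2 and 1.5.6] in the following form. If $g\in\mathcal{RV}_{-\rho}$ with $\rho\ge\beta$, then $g(e^{y+s})/g(e^y)\to e^{-\rho s}$ as $y\to\infty$, locally uniformly in $s$. For large $y$, this ratio is at most $Ce^{-3\beta s/4}$ for all $s\ge0$.

Constants $c,C$ may change from line to line. Put

$$
y=\log(1/\alpha),\quad f(y)=\log L(e^y),\quad a_j(y)=\bar A_j(e^y),\quad\mu=\beta/2 .
$$

For a function $\phi$ on $[0,\infty)$, $k\in\{0,1,2\}$ and $m\ge1$, let

$$
\|\phi\|_k=\max_{0\le i\le k}\ \sup_{s\ge0}e^{\mu s}|\phi^{(i)}(s)|,\qquad
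\omega_m(\phi)=\min\left\{\frac{\|\phi\|_1}{m},\frac{\|\phi\|_2}{m^2}\right\}.
$$

For $k\ge1$, the $k$-th derivative is taken almost everywhere, and $\|\phi\|_k=\infty$ unless $\phi^{(k-1)}$ exists and is locally Lipschitz.

Define

$$
\mathcal M\phi(s)=\log\int_0^\infty\kappa\,e^{-\kappa t+p\phi(s+t)}\,dt,\qquad
G_\alpha(s)=\log\mathtt{CTM}_p(1-\alpha e^{-s})-p\gamma s .
$$

A change of variable in (1) gives

$$
G_\alpha(s)=p\gamma y-\log\kappa+\mathcal Mf(y+s). \tag{A.1}
$$

For a bounded measurable $\phi$, $\mathcal M\phi$ is locally Lipschitz, and almost everywhere

$$
(\mathcal M\phi)'=\kappa\,(1-e^{p\phi-\mathcal M\phi}). \tag{A.2}
$$

Finally, let $\mathcal N_{k_1,k_2}$ be the set of functions

$$
\Phi(s)=w+w's+\sum_{k=1}^{k_2}w_ke^{-\mu_ks}+\sum_{k=1}^{k_1}v_k\,\sigma^{\mathtt R}(v_k'e^{-s}+v_k''),\qquad\mu_k\ge0,
$$

with real coefficients. Let $\mathrm{dist}_{k_1,k_2}(\phi)$ be the uniform distance on $[0,\infty)$ from $\phi$ to this set.

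**Lemma 8.** *If $G_\alpha$ is bounded and $K_1\ge1$, then*

$$
\mathrm{dist}_{K_1,K_2}(G_\alpha)\le\mathcal E(\alpha)\le2\,\mathrm{dist}_{K_1-1,K_2}(G_\alpha).
$$

*Proof.* All arguments of $\sigma^{\mathtt e}$ in (4) are non-positive. Hence, for each $\delta\ge\alpha$, the function $s\mapsto\log\widetilde{\mathtt{CTM}}_\theta(1-\alpha e^{-s};1-\delta)-p\gamma s$ belongs to $\mathcal N_{K_1,K_2}$. This proves the first inequality; for $\mathcal E^*$, take $\delta=\alpha$.

Conversely, let $\Phi\in\mathcal N_{K_1-1,K_2}$ be at finite distance from $G_\alpha$, which forces $w'=0$. Choose

$$
\theta_0=\gamma,\quad pb_k^{(1)}=w_k\alpha^{-\mu_k},\quad b_k^{(2)}=b_k^{(3)}=b_k^{(4)}=-\mu_k,\quad(a_k^{(1)},a_k^{(2)},a_k^{(3)})=(v_k,v_k'/\alpha,v_k'').
$$

Then $\tilde g_\theta(u,\delta)=p\gamma\log(\delta/u)+\Phi(\log(\alpha/u))-\Phi(\log(\alpha/\delta))$, where $\Phi$ is extended to $\mathbb R$ by its formula. This gives $\mathcal E^*(\alpha)\le2\|G_\alpha-\Phi\|_\infty$.

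For $\mathcal E^\delta$, use the remaining unit $v\sigma^{\mathtt R}(u-\alpha)$. For $u\le\alpha$, it adds the arbitrary constant $-v(\delta-\alpha)$ to $\tilde g_\theta$. A suitable $v$ makes $\mathrm{err}_\theta(\alpha e^{-s},\delta)=|G_\alpha(s)-\Phi(s)|$ for all $s\ge0$. □

Let $\psi_j(s)=s^{\nu_j}e^{-\tau_js}$ for $2\le j\le J$, and let $V$ be their linear span. The space $V$ is invariant under the translations $T_t\phi=\phi(t+\cdot)$. We equip $\mathbb R\oplus V$ with any norm $\|\cdot\|$.

**Lemma 9.** *Assume* **(A)** *and* ($\mathbf{B_J}$). *There are $d_0\in\mathbb R$ and functions $P_y=\sum_{j=2}^J\pi_j(y)\psi_j$, with $\pi_j\sim k_ja_j$ and $k_j\ne0$, such that*

$$
\sup_{0\le t\le1}\|P_{y+t}-T_tP_y\|=o(a_J(y)), \tag{A.3}
$$

*and $r_y=f(y+\cdot)-d_0-P_y$ satisfies $\|r_y\|_0=o(a_J(y))$. Under* **(D)**, *one also has $f'\sim a_2$ and $\|r_y\|_1=o(a_2(y))$.*

*Proof.* Successive differentiations give

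$$
\Big[\prod_{\ell=2}^{j-1}(\partial_s+\tau_\ell)\Big]\partial_sR_j(e^s)=e^{-\tau_js}.
$$

Thus $s\mapsto R_j(e^s)$ lies in the span of $1,\psi_2,\dots,\psi_j$, with a coefficient $k_j\ne0$ on $\psi_j$. In particular, $k_2=-1/\beta$. Define $b(y)\in\mathbb R$ and $P_y\in V$ by

$$
Q_y(s):=f(y)+\sum_{j=2}^Ja_j(y)R_j(e^s)=b(y)+P_y(s).
$$

Since $a_{j+1}=o(a_j)$, we have $\pi_j\sim k_ja_j$.

By ($\mathbf{B_J}$), for fixed $s$ and $t$, both $Q_{y+t}(s)$ and $Q_y(t+s)$ equal $f(y+t+s)+o(a_J(y))$. As $\mathbb R\oplus V$ is finite-dimensional,

$$
D(y,t):=\|Q_{y+t}-T_tQ_y\|/|a_J(y)|\to0\quad\text{for each }t\ge0 .
$$

This convergence is uniform in $t\in[0,1]$. To see it, take $y_n\to\infty$ and $t_n\in[0,1]$. The measurable functions $D(y_n,\cdot)$ and $D(y_n+t_n,\cdot)$ tend to zero pointwise, hence in measure on $[0,2]$. We can therefore choose $t_n'\in[0,1]$ such that $D(y_n,t_n+t_n')\to0$ and $D(y_n+t_n,t_n')\to0$. By subtraction,

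$$
\|T_{t_n'}(Q_{y_n+t_n}-T_{t_n}Q_{y_n})\|=o(a_J(y_n)).
$$

The operators $T_t^{-1}$, $t\in[0,1]$, are uniformly bounded, so $D(y_n,t_n)\to0$.

This proves (A.3), and also $\sup_{0\le t\le1}|b(y+t)-b(y)|=o(a_J(y))$. Summing these increments with Potter's bound gives $b(y)=d_0+o(a_J(y))$ for some $d_0$.

On $V$, the operator norm of $T_s$ is at most $Ce^{-3\beta s/4}$ for $s\ge0$. With $n=\lfloor s\rfloor$, write

$$
P_{y+s}-T_sP_y=(P_{y+s}-T_{s-n}P_{y+n})+\sum_{i=0}^{n-1}T_{s-i-1}(P_{y+i+1}-T_1P_{y+i}).
$$

By (A.3) and Potter's bound, its norm is $o(a_J(y))(1+s)e^{-3\beta s/4}$, uniformly in $s\ge0$. Since $f(y+s)=Q_{y+s}(0)$, we have

$$
r_y(s)=b(y+s)-d_0+(P_{y+s}-T_sP_y)(0).
$$

Hence $\|r_y\|_0=o(a_J(y))$.

Now assume **(D)**. The function $t\mapsto|f'(\log t)|$ belongs to $\mathcal{RV}_{-\beta}$. So $f'$ is eventually locally bounded and, by Darboux's theorem, of constant sign. Uniform convergence and Potter's bound give

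$$
\|f'(y+\cdot)-f'(y)e^{-\beta\,\cdot}\|_0=o(f'(y)).
$$

Integration yields $d_0-f(y)\sim f'(y)/\beta$. The first part of the proof gives $d_0-f(y)\sim a_2(y)/\beta$, so $f'\sim a_2$. Finally, $\|P_y'-a_2(y)e^{-\beta\,\cdot}\|_0=o(a_2(y))$, and the bound on $\|r_y\|_1$ follows. □

The next lemma shows that the integral in (1) gains one derivative.

**Lemma 10.** *Let $r$ be measurable, and suppose $\|P\|_1\le1$ and $\|r\|_0\le1$. Then $Y=\mathcal M(P+r)-\mathcal MP$ satisfies $\|Y\|_1\le C\|r\|_0$ and $\|Y\|_2\le C\|r\|_1$.*

*Proof.* By monotonicity of $\mathcal M$, $|Y(s)|\le p\sup_{t\ge s}|r(t)|$. Thus $\|Y\|_0\le p\|r\|_0$. By (A.2),

$$
Y'=\kappa e^{pP-\mathcal MP}\,(1-e^{pr-Y}).
$$

All exponents are bounded, which gives the first inequality. If $\|r\|_1<\infty$, then

$$
Y''=(pP'-(\mathcal MP)')\,Y'-\kappa e^{pP-\mathcal MP+pr-Y}(pr'-Y'),
$$

which gives the second. □

**Lemma 11.** *Assume* **(A)** *and* ($\mathbf{B_J}$). *Let $P_y=\sum_j\pi_j(y)\psi_j$ with $\pi_j=O(a_j)$. Then*

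$$
\mathcal MP_y(s)=\sum_{\lambda\in S}\Pi_{\lambda,y}(s)e^{-\lambda s}+Y_y(s),\qquad\|Y_y\|_2=o(a_J(y)),
$$

*where $\Pi_{\lambda,y}$ is a polynomial of degree at most $\nu(\lambda)$. If the $\tau_j$ are distinct and $\pi_j(y)=d_j\alpha^{\tau_j}$, one can take $\Pi_{\lambda,y}=h_\lambda\alpha^\lambda$.*

*Proof.* By the binomial formula,

$$
pP_y(s+\xi)=\sum_j\sum_{i=0}^{\nu_j}x_{j,i}(s)\,\xi_{j,i},\qquad
x_{j,i}(s)=p\pi_j(y)s^ie^{-\tau_js},\qquad
\xi_{j,i}=\binom{\nu_j}{i}\xi^{\nu_j-i}e^{-\tau_j\xi}.
$$

The random variables $\xi_{j,i}$ are bounded. Hence $\Lambda(x)=\log\mathbb E\exp(\sum x_{j,i}\xi_{j,i})$ is analytic near $0$ and vanishes at $0$. Moreover, $\mathcal MP_y(s)=\Lambda(x(s))$ and $\|x_{j,i}\|_2\le e^{-(\tau_j+o(1))y}$.

Expand $\Lambda$ up to degree $n_0=\lfloor\tau/\beta\rfloor\ge1$. By the chain rule, the Taylor remainder evaluated at $x(s)$ has $\|\cdot\|_2$-norm at most $e^{-((n_0+1)\beta+o(1))y}$. Note that $(n_0+1)\beta>\tau$.

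Consider a monomial having $m_j$ factors with first index $j$, and put $\lambda=\langle m\rangle$. At $x(s)$, it is a multiple of $s^ie^{-\lambda s}$ with $i\le\sum_jm_j\nu_j$. Its norm is at most $e^{-(\lambda+o(1))y}$.

Since $|a_J(y)|=e^{-(\tau+o(1))y}$, the Taylor remainder and the finitely many monomials with $\lambda>\tau$ have norm $o(a_J(y))$. The other monomials give the stated sum. If the $\tau_j$ are distinct, then all $\nu_j$ vanish and $\Lambda$ is the function (5), which proves the last assertion. □

**Lemma 12.** *Let $m\ge1$ and $\|\phi\|_1<\infty$.*

*(i) There is a linear interpolation operator $I_m$, with values in $\mathcal N_{m,0}$, which reproduces $1$ and $e^{-s}$ and satisfies $\|\phi-I_m\phi\|_\infty\le C\omega_m(\phi)$.*

*(ii) $\mathrm{dist}_{0,m}(\phi)\le C\omega_m(\phi)$.*

*The constant $C$ depends only on $\beta$.*

*Proof.* (i) Let $s_i=(2/\mu)\log(m/i)$ for $1\le i\le m$, and $s_0=\infty$. Let $I_m\phi$ interpolate $\phi$ at these points and be affine in $x=e^{-s}$ between them. It is a constant plus a combination of the $m$ units $\sigma^{\mathtt R}(x-e^{-s_i})$, $0\le i<m$.

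On $[s_1,\infty)$, both $|\phi|$ and $|I_m\phi|$ are at most $\|\phi\|_0/m^2$.

For $1\le i<m$, the interval $[s_{i+1},s_i]$ has length at most $2/(\mu i)$, and $e^{-\mu s}\le4i^2/m^2$ on it. The error there is at most the oscillation of $\phi$, hence at most $8\|\phi\|_1/(\mu m)$. Also, $d^2\phi/dx^2=(\phi'+\phi'')/x^2$. The usual bound for linear interpolation shows that the error is at most

$$
\tfrac18\,(e^{s_i-s_{i+1}}-1)^2\sup_{[s_{i+1},s_i]}|\phi'+\phi''|\le C\|\phi\|_2/m^2 .
$$

(ii) Put $z=e^{-\mu s/2}\in(0,1]$. Then

$$
\frac{d\phi}{dz}=-\frac{2\phi'}{\mu z},\qquad\frac{d^2\phi}{dz^2}=\frac{4\phi''+2\mu\phi'}{\mu^2z^2}.
$$

These derivatives are bounded by $C\|\phi\|_1$ and $C\|\phi\|_2$ respectively. Jackson's theorem [7, Chapter 7] states that, for $k=1,2$, a function on $[0,1]$ whose $(k-1)$-th derivative is $M$-Lipschitz lies within $CM/m^k$ of a polynomial of degree at most $m$. Such a polynomial in $z$ belongs to $\mathcal N_{0,m}$. □

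The next lemma gives the first lower bound. A difference operator removes the ReLU part, whatever its kinks, and a rank argument handles the eLU part, whatever its exponents.

**Lemma 13.** *Fix $k\ge0$ and distinct $l_1,\dots,l_{k+1}\in(0,\infty)\setminus\{1\}$. There are $c,C>0$ such that, for all $m\ge1$ and every function*

$$
\phi(s)=b+b'e^{-s}+\sum_{i=1}^{k+1}z_ie^{-l_is}+Y_1(s)+Y_2(s),
$$

*one has*

$$
\mathrm{dist}_{m,k}(\phi)\ge c\,\frac{\min_i|z_i|}{m^2}-C\big(\omega_m(Y_1)+\omega_m(Y_2)\big).
$$

*Proof.* Let $\eta=1/(4m)$ and $\Delta=(T_\eta-1)(T_\eta-e^{-\eta})$. This operator annihilates $1$ and $e^{-s}$, and maps $s$ to a constant. It multiplies $e^{-ls}$ by $(e^{-l\eta}-1)(e^{-l\eta}-e^{-\eta})$. The identity

$$
\Delta=(T_\eta-1)^2+(1-e^{-\eta})(T_\eta-1)
$$

shows that $\|\Delta Y\|_\infty\le C\omega_m(Y)$ for every $Y$.

Let $\Phi\in\mathcal N_{m,k}$. Its ReLU part has at most $m$ kinks. Choose $s_0\in[0,1)$ such that no interval $[s_0+i,s_0+i+2\eta]$, $i\in\mathbb N$, contains a kink. This is possible because the excluded values of $s_0$ have measure at most $2\eta m=1/2$. Then $\Delta$ annihilates the ReLU part at every point $s_0+i$.

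For a function $g$, define the Hankel matrix

$$
H(g)=\big(\Delta g(s_0+i+j+1)-\Delta g(s_0+i+j)\big)_{0\le i,j\le k}.
$$

The map $H$ is linear, and the spectral norm of $H(g)$ is at most $8(k+1)\|g\|_\infty$. It annihilates $1$, $s$, $e^{-s}$ and the ReLU part of $\Phi$. Furthermore, $H(e^{-l\,\cdot})=\varpi_l\,\mathbf v_l\mathbf v_l^\top$, where $\mathbf v_l=(e^{-il})_{0\le i\le k}$ and

$$
\varpi_l=e^{-ls_0}(e^{-l}-1)(e^{-l\eta}-1)(e^{-l\eta}-e^{-\eta}).
$$

It follows that $H(\Phi)$ has rank at most $k$, and is therefore singular.

Since $l_i\notin\{0,1\}$, we have $|\varpi_{l_i}|\ge c\eta^2$, uniformly in $\eta\le1/4$ and in $s_0$. The Vandermonde matrix $\mathbf V=(\mathbf v_{l_1},\dots,\mathbf v_{l_{k+1}})$ is fixed and invertible, and

$$
H(\phi)=\mathbf V\,\mathrm{diag}(z_i\varpi_{l_i})\,\mathbf V^\top+H(Y_1)+H(Y_2).
$$

The smallest singular value of $H(\phi)$ is thus at least $c\eta^2\min_i|z_i|-C(\omega_m(Y_1)+\omega_m(Y_2))$. Since $H(\Phi)$ is singular, this singular value is at most the norm of $H(\phi-\Phi)$, hence at most $8(k+1)\|\phi-\Phi\|_\infty$. □

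Fix a smooth function $\chi$ with compact support in $(0,1)$ and $\chi(1/2)=1$.

**Lemma 14.** *Let $m=6(K_1+K_2)+4$ and $Z_m(s)=\sum_{i=0}^{m-1}(-1)^i\chi(ms-i)$. For every $\phi$ and every $\zeta>0$, at least one of the functions $\phi\pm\zeta Z_m$ is at uniform distance at least $\zeta$ from $\mathcal N_{K_1,K_2}$ on $[0,1]$.*

*Proof.* Otherwise, take approximants $\Phi_+$ and $\Phi_-$ with errors smaller than $\zeta$. Then $\Phi=\Phi_+-\Phi_-\in\mathcal N_{2K_1,2K_2}$ satisfies $|\Phi-2\zeta Z_m|<2\zeta$. So $\Phi$ has strictly alternating signs at the $m$ points $(i+1/2)/m$.

In the variable $x=e^{-s}$, away from at most $2K_1$ kinks,

$$
x^2\,\frac{d^2\Phi}{dx^2}=w'+\sum_{k=1}^{2K_2}w_k\mu_k(\mu_k-1)x^{\mu_k}.
$$

By Descartes' rule of signs for real exponents, the right side either vanishes identically or has at most $2K_2$ positive zeros. Hence $[e^{-1},1]$ splits into at most $2K+1$ intervals, on each of which $\Phi$ is convex or concave in $x$.

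Since $m>3(2K+1)$, one of these intervals contains four consecutive alternation points. They display both sign patterns $(-,+,-)$ and $(+,-,+)$. The first contradicts convexity and the second contradicts concavity. □

## Appendix B. Proofs of main results

*Proof of Proposition 1.* Assume ($\mathbf{B_J}$) and ($\mathbf{C^*_J}$). The $\tau_j$ are distinct, so (A.3) reads

$$
\pi_j(y+t)-e^{-\tau_jt}\pi_j(y)=o(e^{-\tau y}),\quad\text{uniformly in }t\in[0,1].
$$

For $j<J$, the increments of $e^{\tau_jy}\pi_j(y)$ are therefore $o(e^{-(\tau-\tau_j)y})$. Summing them and using $\pi_j\sim k_ja_j$, we get

$$
\pi_j(y)=d_je^{-\tau_jy}+o(e^{-\tau y}),\qquad d_j=k_jc_2\cdots c_j\ne0. \tag{B.1}
$$

For $j=J$, (B.1) is just $\pi_J\sim k_Ja_J$. We may thus replace $P_y$ by $\sum_jd_j\alpha^{\tau_j}\psi_j$ in Lemma 9 without changing the bounds on $r_y$. Evaluation at $s=0$ gives the expansion in (i).

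Conversely, assume that expansion. The triangular structure found in the proof of Lemma 9 gives $z^{-\tau_\ell}-1=\sum_{j=2}^\ell n_{j\ell}R_j(z)$ with $n_{\ell\ell}\ne0$. Then ($\mathbf{B_J}$) holds with $\bar A_j(t)=\sum_{\ell\ge j}n_{j\ell}d_\ell t^{-\tau_\ell}$. The functions $A_2=\bar A_2$ and $A_j=\bar A_j/\bar A_{j-1}$, $j\ge3$, satisfy ($\mathbf{C^*_J}$). This proves (i).

With the above choice of $P_y$, equation (A.1) and Lemmas 9–11 give

$$
G_\alpha(s)=p\gamma y+pd_0-\log\kappa+\sum_{\lambda\in S}h_\lambda\alpha^\lambda e^{-\lambda s}+Y_\alpha(s), \tag{B.2}
$$

where $\|Y_\alpha\|_1=o(\alpha^\tau)$. Under **(D)**, they also give $\|Y_\alpha\|_2=o(\alpha^\beta)$. Taking $s=0$ proves (ii).

For (iii), it suffices to treat $J=3$, since ($\mathbf{B_J}$) implies ($\mathbf{B_3}$). The coefficient of $e^{-\beta s}$ in $R_3(e^s)$ is $1/(\beta\rho_3)$. If $A_2$ and $A_3$ were exact powers, the construction in Lemma 9 would give

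$$
\pi_2(y)=-\frac{c_2}{\beta}e^{-\beta y}+\frac{c_2c_3}{\beta\rho_3}e^{-\tau_3y}.
$$

This contradicts (B.1). □

*Proof of Theorem 2.* Write (B.2) as

$$
G_\alpha(s)=b+b'e^{-s}+\sum_{i=1}^Nh_{\lambda_i}\alpha^{\lambda_i}e^{-\lambda_is}+Y_\alpha(s). \tag{B.3}
$$

This function is bounded, so Lemma 8 applies. Let $\mathcal R$ denote $\mathcal R_2$ if **(D)** is assumed, and $\alpha^\tau/K$ otherwise. The bounds on $Y_\alpha$ provide a function $\epsilon(\alpha)\to0$ such that

$$
\omega_m(Y_\alpha)\le\epsilon(\alpha)\,\mathcal R\quad\text{whenever }m\ge K/(N+3). \tag{B.4}
$$

*Upper bound.* Let $m=\max(K_1-1,K_2-N)\ge1$. Then $K\le2m+N+1\le(N+3)m$.

If $K_2<N$, then $m=K_1-1$. Represent the first $K_2$ terms of the sum in (B.3) exactly by eLU units, and apply $I_m$ to the rest of $G_\alpha$. The omitted exponentials have $\|\cdot\|_2$-norm at most $C\alpha^{\lambda_{K_2+1}}$. By linearity of $I_m$ and Lemma 12(i),

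$$
\mathrm{dist}_{K_1-1,K_2}(G_\alpha)\le C\alpha^{\lambda_{K_2+1}}/K_1^2+C\omega_m(Y_\alpha).
$$

If $K_2\ge N$, represent the whole sum exactly. When $m=K_1-1$, apply $I_m$ to $b+b'e^{-s}+Y_\alpha$. When $m=K_2-N$, represent $b'e^{-s}$ by one ReLU unit and apply Lemma 12(ii) to $Y_\alpha$. In both cases,

$$
\mathrm{dist}_{K_1-1,K_2}(G_\alpha)\le C\omega_m(Y_\alpha).
$$

Lemma 8 and (B.4) give the upper bound, after multiplying $\epsilon$ by a constant.

*Lower bound.* Only the finitely many cases $K_2<N$ need a proof. Apply Lemma 13 to (B.3), with

$$
k=K_2,\quad m=K_1,\quad l_i=\lambda_i,\quad Y_1=\sum_{i>K_2+1}h_{\lambda_i}\alpha^{\lambda_i}e^{-\lambda_is},\quad Y_2=Y_\alpha .
$$

Here $\min_i|z_i|\ge c\alpha^{\lambda_{K_2+1}}$, while $\|Y_1\|_2=o(\alpha^{\lambda_{K_2+1}})$. The contribution of $Y_1$ is thus absorbed by the leading term for $\alpha\le\alpha_0$, with $\alpha_0$ independent of $K_1$. The contribution of $Y_2$ is bounded by (B.4), since $K_1\ge K/(N+3)$. Lemma 8 concludes the proof. □

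*Proof of Theorem 3.* Put $y_n=\log(1/\alpha_n)$, $K_n=K_{1,n}+K_{2,n}$, $m_n=6K_n+4$ and $\zeta_n=\epsilon_n\mathcal R_2$. Pass to a subsequence along which $y_{n+1}>y_n+2$. By Lemma 14, we can choose signs $\varsigma_n\in\{-1,1\}$ such that $G_{\alpha_n}+\varsigma_n\zeta_nZ_{m_n}$ is at distance at least $\zeta_n$ from $\mathcal N_{K_{1,n},K_{2,n}}$ on $[0,1]$. Define

$$
Z(y)=\sum_n\varsigma_n\zeta_nZ_{m_n}(y-y_n).
$$

The summands have disjoint supports. On $[y_n,y_n+1]$,

$$
|Z|+|Z'|\le C\zeta_nK_n\le C\epsilon_n|a_J(y_n)|,\qquad|Z''|\le C\zeta_nK_n^2\le C\epsilon_n|a_2(y_n)| .
$$

By uniform convergence, $|Z|+|Z'|=o(a_J)$ and $Z''=o(a_2)$.

Let $G(y)=\log\mathtt{CTM}_p(1-e^{-y})$. By (A.1) and (A.2), for large $y$,

$$
1-G'=\kappa e^{pf-\mathcal Mf},\qquad U^p(e^y)=e^{G(y)}(1-G'(y)).
$$

Since $f\to d_0$ and $f'\to0$, we have $1-G'\to\kappa>0$ and $G''\to0$. After discarding finitely many summands of $Z$, we can define

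$$
f_\dagger=f+\frac1p\left[Z+\log\Big(1-\frac{Z'}{1-G'}\Big)\right],\qquad U_\dagger(e^y)=e^{\gamma y+f_\dagger(y)},
$$

with $U_\dagger=U$ outside the support of $Z$.

We have $f_\dagger-f=o(a_J)$, so ($\mathbf{B_J}$) is preserved with the same auxiliary functions. We also have $f_\dagger'-f'=o(a_2)$. Lemma 9 then gives $f_\dagger'\sim f'$, so **(D)** is preserved. Moreover, $\gamma+f_\dagger'\to\gamma>0$. After discarding finitely many further summands, $U_\dagger$ is strictly increasing. It is therefore the tail quantile function of a continuous distribution satisfying **(A)**.

By construction, for large $y$,

$$
e^{-y}U_\dagger^p(e^y)=e^{G+Z-y}(1-G'-Z')=-\big(e^{G+Z-y}\big)' .
$$

Since $e^{G+Z-y}\to0$, integration over $[y,\infty)$ shows that the log-CTM of the new distribution is $G+Z$. On $[0,1]$, the function $G_{\alpha_n}$ is thus replaced by $G_{\alpha_n}+\varsigma_n\zeta_nZ_{m_n}$. Lemma 8 gives $\mathcal E(\alpha_n)\ge\zeta_n$ for all large $n$ in the subsequence. □

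*Proof of Corollary 4.* By the version of Theorem 2 without **(D)**, $\mathcal E(\alpha)=o(\alpha^\tau)$ if and only if $\mathcal R_1=o(\alpha^\tau)$. This is the stated condition. The last assertion follows from $\lambda_{K_2+1}\le\tau$. □

*Proof of Proposition 5.* In case (i), $S=\{\beta,2\beta,\dots,(J-1)\beta\}$.

In case (ii), Proposition 1 applies. Since $\mathbb Ee^{-\lambda\xi}=\kappa/(\kappa+\lambda)$,

$$
\mathbb E\exp\Big(\sum_jx_je^{-\tau_j\xi}\Big)=1+\sum_{m\ne0}\frac{\kappa}{\kappa+\langle m\rangle}\prod_j\frac{x_j^{m_j}}{m_j!}.
$$

Taking logarithms shows that each $h_\lambda$ is a rational function of $\kappa$, with

$$
h_\lambda=\frac\kappa\lambda\sum_{\langle m\rangle=\lambda}\prod_j\frac{(pd_j)^{m_j}}{m_j!}+O(\kappa^2)\qquad(\kappa\to0).
$$

The sum is positive. Hence this rational function is not identically zero and has finitely many zeros. The set $S$ is finite and contains $\beta,2\beta,\dots,\lfloor\tau/\beta\rfloor\beta$, which proves the result. □

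*Proof of Theorem 6.* By (A.1) and Lemmas 9–11,

$$
G_\alpha(s)=b+\sum_{\lambda\in S}\Pi_{\lambda,y}(s)e^{-\lambda s}+Y_\alpha(s),
$$

where $\|Y_\alpha\|_1=o(a_J(y))$ and, under **(D)**, $\|Y_\alpha\|_2=o(a_2(y))$.

For $i\le\nu(\lambda)$, the function $s^ie^{-\lambda s}$ is the uniform limit on $[0,\infty)$ of

$$
\Big(\frac{1-e^{-\eta s}}{\eta}\Big)^ie^{-\lambda s}\qquad(\eta\downarrow0).
$$

The latter function lies in the span of the exponentials $e^{-(\lambda+l\eta)s}$, $l=0,\dots,\nu(\lambda)$. The sum over $S$ is therefore in the uniform closure of $\mathcal N_{0,N^*}$.

Let $m=\max(K_1-1,K_2-N^*)$, so that $m\ge K/(N^*+3)$. Applying the appropriate part of Lemma 12 to $Y_\alpha$ gives $\mathrm{dist}_{K_1-1,K_2}(G_\alpha)\le C\omega_m(Y_\alpha)$. Both bounds now follow from Lemma 8. □

*Proof of Proposition 7.* The function $x\mapsto\log\mathbb E\,\ell^p(xe^{-\beta\xi})$ is analytic near $0$. Thus $|\Gamma_k|\le C_0^k$ for some $C_0$ and all $k\ge1$. By (A.1), for small $\alpha$,

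$$
G_\alpha(s)=b+\sum_{k\ge1}\Gamma_k\alpha^{k\beta}e^{-k\beta s}.
$$

There are $C,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $n\ge0$,

$$
\Big\|\sum_{k>n}\Gamma_k\alpha^{k\beta}e^{-k\beta\,\cdot}\Big\|_2\le\sum_{k>n}(1+k\beta)^2(C_0\alpha^\beta)^k\le(C\alpha^\beta)^{n+1}. \tag{B.5}
$$

Represent the first $K_2$ terms exactly, and apply Lemma 12(i) to the rest with $m=K_1-1$. Lemma 8 and (B.5) with $n=K_2$ give the upper bound, after enlarging $C$.

For the lower bound, apply Lemma 13 with $k=K_2$, $m=K_1$, $l_i=i\beta$ and $Y_2=0$, taking for $Y_1$ the series in (B.5) with $n=K_2+1$. Together with Lemma 8, this yields

$$
\mathcal E(\alpha)\ge\big(c\,\alpha^{\beta(K_2+1)}-C\alpha^{\beta(K_2+2)}\big)/K_1^2,
$$

where $c$ and $C$ depend on $K_2$ but not on $K_1$ or $\alpha$. The result follows. □
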